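# Short exchange proofs for the robust capacitated vehicle routing problem with knapsack uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Pessoa, Poss, Sadykov and Vanderbeck that turns a robust capacity constraint on binary vectors into a finite union of deterministic ones. It applies when the demand deviations obey knapsack constraints with positive weights on disjoint groups of customers. We prove it in full from one identity and one exchange between two customers, without forming a dual program or invoking strong duality. For positive deviations, the same identity gives the refinement used to discard subproblems. We also treat the reinforced capacity inequalities of the same authors, which concern the partitioned budget polytope with deviations proportional to the nominal demands. An exchange between two vehicles replaces the auxiliary Stripe Crossing Problem on which their proof rests.

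**Keywords:** robust optimization, vehicle routing, knapsack uncertainty, capacity inequalities, exchange arguments

## 1. Introduction

The Capacitated Vehicle Routing Problem (CVRP) asks for cheapest routes from a depot that visit each customer once and respect a common vehicle capacity. In its robust counterpart, each route must respect that capacity for every demand vector in a given uncertainty set (Gounaris et al. 2013). Pessoa et al. (2018, 2021) showed that, under knapsack uncertainty, the robust routes are exactly the routes of a deterministic heterogeneous fleet. This decomposition, Theorem 1 of their paper, is what allows a deterministic branch-and-cut-and-price algorithm to solve the robust problem.

Decompositions of this type originate with Bertsimas and Sim (2003). They were sharpened by Lee and Kwon (2014), extended to knapsack uncertainty by Poss (2018), and obtained for local budgets by Goerigk and Lendl (2021). The usual proof, followed by Pessoa et al., dualizes the worst-case problem and eliminates one family of dual variables. It then linearizes the result using the binary variables, restricts a convex piecewise linear function to its breakpoints, and concludes by strong duality. The restriction to breakpoints is spelled out in the electronic companion of the 2021 version.

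Our approach is to read the deterministic constraint directly off a worst-case scenario. The tools are classical. Critical ratios and exchanges for the continuous knapsack problem go back to Dantzig (1957); see also Kellerer et al. (2004). In robust optimization, Subramanyam et al. (2020) use this structure to evaluate worst-case loads, Ryu and Park (2021) use it in a related reduction to ordinary knapsack problems, and Büsing et al. (2023) describe the optimal multipliers for a single cardinality budget. Our second exchange is the transfer step of majorization theory (Hardy et al. 1934). The theorems below are due to Pessoa et al., whose results we cite by their 2018 numbering. Our contribution consists of the following proofs, none of which relies on a cited result.

1. We prove the decomposition (their Theorem 1) by one exchange between two customers. This replaces the whole chain of reductions described above, and needs no sorting or treatment of ties.
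2. For positive deviations, we deduce its refinement (their Theorem 3) in a few lines from the same identity.
3. For the partitioned polytope with proportional deviations, we prove their reinforced capacity inequalities (their Theorem 4) by one exchange between two vehicles. The only earlier proof we know of introduces an auxiliary optimization problem and two propositions about it. The dominance of these inequalities (their Proposition 1, for the unreduced set of vehicle types) also follows from concavity.

Section 2 sets up the model and states the decomposition and its refinement. Section 3 covers the capacity inequalities, and Section 4 concludes. The proofs are completed in the appendix.

## 2. Robust model

Let $V=\{0,1,\dots,n\}$, where $0$ is the depot, and let $V_1,\dots,V_s$ partition the customer set $V^0=V\setminus\{0\}$. We write $k(i)$ for the index of the part containing $i$, $C>0$ for the vehicle capacity, and $a^+$ for $\max\{0,a\}$.

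### 2.1. Uncertainty polytopes

The data are nominal demands $\bar d\in\mathbb R^n_+$, deviations $\hat d\in\mathbb R^n_+$, weights $w_1,\dots,w_n>0$ and budgets $b\in\mathbb R^s_+$. A *scenario* is a point of

$$H=\Big\{\eta\in[0,1]^n \;\Big|\; \sum_{i\in V_k}w_i\eta_i\le b_k,\ k=1,\dots,s\Big\}.$$

It produces the demands $d_i(\eta)=\bar d_i+\eta_i\hat d_i$. Taking $s=1$ and unit weights gives the polytope of Bertsimas and Sim (2003). Taking $w=\hat d$ gives the partitioned polytope of Gounaris et al. (2013),

$$\mathcal D^{part}=\Big\{\bar d+\xi \;\Big|\; 0\le\xi\le\hat d,\ \sum_{i\in V_k}\xi_i\le b_k,\ k=1,\dots,s\Big\}.$$

For an arbitrary set $Y\subseteq\{0,1\}^n$, the robust feasibility set is

$$Y^{knap}=\{y\in Y \mid d(\eta)^\top y\le C \text{ for all }\eta\in H\}.$$

### 2.2. From the robust constraint to deterministic ones

The ratio $\rho_i=\hat d_i/w_i$ is the load that one unit of budget adds when it is spent on customer $i$. For $\theta\in\mathbb R^s_+$, define

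$$e_i=\hat d_i-w_i\theta_{k(i)},\qquad d^\theta_i=\bar d_i+e_i^+,\qquad Y^{knap}_\theta=\{y\in Y\mid b^\top\theta+(d^\theta)^\top y\le C\},$$

and let

$$\Theta=\prod_{k=1}^s\big(\{0\}\cup\{\rho_i\mid i\in V_k\}\big).$$

Given $y\in Y$, put $I=\{i\mid y_i=1\}$ and $I_k=I\cap V_k$. Substituting $\hat d_i=e_i+w_i\theta_{k(i)}$ in $d(\eta)$ gives the identity

$$b^\top\theta+(d^\theta)^\top y-d(\eta)^\top y=\sum_{k=1}^s\theta_k\Big(b_k-\sum_{i\in I_k}w_i\eta_i\Big)+\sum_{i\in I}\big(e_i^+-\eta_ie_i\big).$$

For $\eta\in H$, every term on the right is non-negative, because $e_i^+-\eta_ie_i$ equals $(1-\eta_i)e_i$ if $e_i\ge0$ and $\eta_i|e_i|$ otherwise. Therefore

$$d(\eta)^\top y\le b^\top\theta+(d^\theta)^\top y\qquad\text{for all }\eta\in H,\ \theta\in\mathbb R^s_+. \tag{1}$$

As $e_i$ has the sign of $\rho_i-\theta_{k(i)}$, equality holds in (1) exactly when, for all $k$ and all $i\in I_k$,

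- (a) $\rho_i>\theta_k$ implies $\eta_i=1$;
- (b) $\rho_i<\theta_k$ implies $\eta_i=0$;
- (c) $\theta_k>0$ implies $\sum_{j\in I_k}w_j\eta_j=b_k$.

These are the familiar complementary slackness conditions, obtained here by inspection. The main theorem follows once we meet them with some $\theta\in\Theta$, which is done in Appendix A.1.

**Theorem 1** (Pessoa et al. 2018, Theorem 1)**.** $\displaystyle Y^{knap}=\bigcup_{\theta\in\Theta}Y^{knap}_\theta$.

The original statement assumes $\hat d_i>0$ for all $i$, which our proof does not need. When $Y$ consists of the incidence vectors of routes, the theorem says that a route is robust if and only if it is feasible for some vehicle type $\theta\in\Theta$, with demands $d^\theta$ and capacity $C-b^\top\theta$. There are at most $\prod_k(|V_k|+1)$ types, which is polynomial in $n$ for fixed $s$.

### 2.3. Discarding elements of $\Theta$

Let $\tilde Y^{knap}_\theta$ consist of the vectors $y\in Y^{knap}_\theta$ that satisfy, for each $k$,

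$$\sum_{i\in V_k}w_iy_i\le b_k\qquad\text{if }\theta_k=0, \tag{2}$$

$$\sum_{i\in V_k:\,\rho_i>\theta_k}w_iy_i\ \le\ b_k\ \le\sum_{i\in V_k:\,\rho_i\ge\theta_k}w_iy_i\qquad\text{if }\theta_k>0. \tag{3}$$

The next result, proved in Appendix A.2, allows one to drop every type for which this smaller set is empty.

**Theorem 2** (Pessoa et al. 2018, Theorem 3)**.** *Assume that $\hat d_i>0$ for all $i$. Suppose that $\Theta^*\subseteq\Theta$ contains, for each $y\in Y$, a minimizer of $b^\top\theta+(d^\theta)^\top y$ over $\theta\in\mathbb R^s_+$. Then*

$$Y^{knap}=\bigcup_{\theta\in\Theta^*}Y^{knap}_\theta=\bigcup_{\theta\in\Theta^*}\tilde Y^{knap}_\theta .$$

## 3. Capacity inequalities

Throughout this section, the uncertainty set is $\mathcal D^{part}$ and $\hat d=\kappa\bar d$ for some $\kappa>0$. The binary variable $x_{ij}$ indicates whether a vehicle uses arc $(i,j)$. For each $k$, define

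$$f_k(t)=t+\min\{b_k,\kappa t\},\qquad \gamma_k=\max\Big\{\frac{C}{1+\kappa},\,C-b_k\Big\}>0 .$$

The function $f_k$ is the minimum of $(1+\kappa)t$ and $t+b_k$. It is thus concave and strictly increasing on $\mathbb R_+$, with $f_k(0)=0$ and $f_k(\gamma_k)=C$.

For $S\subseteq V^0$, let $q_k(S)=\sum_{i\in S\cap V_k}\bar d_i$. The total deviation of $S\cap V_k$ can reach $\min\{b_k,\kappa q_k(S)\}$ and no more, independently for each $k$. This gives the formula of Gounaris et al. (2013),

$$\max_{d\in\mathcal D^{part}}\sum_{i\in S}d_i=\sum_{k=1}^sf_k(q_k(S)). \tag{4}$$

Now divide $q_k(S)$ by $\gamma_k$ with remainder:

$$p_k=\lfloor q_k(S)/\gamma_k\rfloor,\qquad \hat q_k=q_k(S)-p_k\gamma_k .$$

**Theorem 3** (Pessoa et al. 2018, Theorem 4)**.** *If $\hat d=\kappa\bar d$, every feasible solution of the robust CVRP with $\mathcal D^{part}$ satisfies, for all $S\subseteq V^0$,*

$$\sum_{i\in V\setminus S}\sum_{j\in S}x_{ij}\ \ge\ \hat r(S):=\sum_{k=1}^sp_k+\Big\lceil\frac1C\sum_{k=1}^sf_k(\hat q_k)\Big\rceil .$$

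The proof, in Appendix A.3, uses the fact that a sum of values of a concave function does not increase when load is concentrated on fewer vehicles.

Two other right-hand sides are considered by Pessoa et al. (2018), namely $\tilde r(S)$ and $\lceil\dot r(S)\rceil$, where

$$\tilde r(S)=\Big\lceil\frac1C\max_{d\in\mathcal D^{part}}\sum_{i\in S}d_i\Big\rceil,\qquad \dot r(S)=\sum_{i\in S}\ \min_{\theta\in\{0,1\}^s:\ b^\top\theta<C}\ \frac{\bar d_i+(1-\theta_{k(i)})\hat d_i}{C-b^\top\theta}.$$

As in their proof of the next statement, the minimum is taken before any type is discarded by preprocessing. Our proof is in Appendix A.4.

**Proposition 1** (Pessoa et al. 2018, Proposition 1)**.** *In the setting of Theorem 3, $\hat r(S)\ge\max\{\tilde r(S),\lceil\dot r(S)\rceil\}$, and the inequality can be strict.*

## 4. Conclusion

The decomposition theorem and the reinforced capacity inequalities each come down to one exchange. Moving budget between two customers identifies a vehicle type that represents a route exactly. Moving load between two vehicles bounds the number of routes needed for a customer set. The first argument removes the linear programming machinery from a proof that was already fairly short. The second removes an auxiliary optimization problem and shows that the inequalities rest on the concavity of the worst-case load.

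## Appendix A. Deferred proofs

### A.1. Proof of Theorem 1

Inequality (1) gives $Y^{knap}_\theta\subseteq Y^{knap}$ for every $\theta\in\mathbb R^s_+$.

Conversely, let $y\in Y^{knap}$. Choose $\eta$ maximizing the load $d(\eta)^\top y$ over the non-empty compact set $H$. We may take $\eta_i=0$ for $i\notin I$. Define $\theta\in\Theta$ by

$$\theta_k=\max\big(\{0\}\cup\{\rho_i\mid i\in I_k,\ \eta_i<1\}\big).$$

Then (a) holds by definition, and (b) and (c) are void when $\theta_k=0$. If $\theta_k>0$, pick $j\in I_k$ with $\rho_j=\theta_k$ and $\eta_j<1$.

Should (b) or (c) fail, we could raise $\eta_j$ by $\varepsilon/w_j$, for a small $\varepsilon>0$, and stay in $H$. If (c) fails, the $\varepsilon$ units come from unused budget, and the load grows by $\varepsilon\rho_j>0$. If (b) fails at $i$, they come from lowering $\eta_i$ by $\varepsilon/w_i$, and the load grows by $\varepsilon(\rho_j-\rho_i)>0$. Both contradict the choice of $\eta$.

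Hence (1) is an equality. Thus $b^\top\theta+(d^\theta)^\top y=d(\eta)^\top y\le C$, that is, $y\in Y^{knap}_\theta$. ∎

### A.2. Proof of Theorem 2

Since $\tilde Y^{knap}_\theta\subseteq Y^{knap}_\theta\subseteq Y^{knap}$, it suffices to place each $y\in Y^{knap}$ in some $\tilde Y^{knap}_{\theta^*}$ with $\theta^*\in\Theta^*$. Take $\eta$ as in Appendix A.1, and let $\theta^*\in\Theta^*$ be a minimizer for $y$. Some $\theta$ attains equality in (1) for this $\eta$, so the minimizer $\theta^*$ does too. Hence $y\in Y^{knap}_{\theta^*}$, and (a)–(c) hold for $(\eta,\theta^*)$. By (a) and (b),

$$\sum_{i\in I_k:\,\rho_i>\theta^*_k}w_i\ \le\ \sum_{i\in I_k}w_i\eta_i\ \le\sum_{i\in I_k:\,\rho_i\ge\theta^*_k}w_i .$$

If $\theta^*_k>0$, the middle sum equals $b_k$ by (c), which gives (3). If $\theta^*_k=0$, the middle sum is at most $b_k$, and the left sum runs over all of $I_k$ because every $\rho_i$ is positive. This gives (2). ∎

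### A.3. Proof of Theorem 3

Let $1,\dots,r$ be the routes that visit $S$. Each starts at the depot and so enters $S$ by an arc of its own. It therefore suffices to show that $r\ge\hat r(S)$.

Let $t_{\ell k}$ be the nominal demand of the customers of $S\cap V_k$ on route $\ell$. Applying (4) to the customers of $S$ on this route gives

$$\sum_{k=1}^sf_k(t_{\ell k})\le C. \tag{5}$$

In particular, $0\le t_{\ell k}\le\gamma_k$.

Fix $k$ and consider the numbers $t_{1k},\dots,t_{rk}$, whose sum is $q_k(S)$. While two of them, say $u\le v$, lie strictly between $0$ and $\gamma_k$, replace them by $u-\delta$ and $v+\delta$, where $\delta=\min\{u,\gamma_k-v\}$. The sum is unchanged, and concavity gives

$$f_k(u-\delta)+f_k(v+\delta)\le f_k(u)+f_k(v).$$

Each step leaves fewer numbers in $(0,\gamma_k)$, so the process ends with at most one there. The non-zero numbers are then $p_k$ copies of $\gamma_k$, together with $\hat q_k$ if it is positive. Consequently, the original numbers satisfy

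$$\sum_{\ell=1}^rf_k(t_{\ell k})\ge p_kC+f_k(\hat q_k). \tag{6}$$

Summing (5) over $\ell$ and (6) over $k$ yields $rC\ge C\sum_kp_k+\sum_kf_k(\hat q_k)$. Since $r$ is an integer, $r\ge\hat r(S)$. ∎

### A.4. Proof of Proposition 1

Put $F_k=p_kC+f_k(\hat q_k)$, so that $\hat r(S)=\lceil\sum_kF_k/C\rceil$. Since $f_k$ is concave and vanishes at $0$, it is subadditive and lies above its chord on $[0,\gamma_k]$. These two facts give, respectively,

$$F_k\ge f_k(q_k(S))\qquad\text{and}\qquad F_k\ge C\,q_k(S)/\gamma_k .$$

The first inequality and (4) show that $\hat r(S)\ge\tilde r(S)$.

For $i\in V_k$, the fraction in the definition of $\dot r(S)$ takes the value $\bar d_i/\gamma_k$. It does so at $\theta=0$ if $\gamma_k=C/(1+\kappa)$, and at the $k$th unit vector otherwise. Thus $\dot r(S)\le\sum_kq_k(S)/\gamma_k$, and the second inequality shows that $\hat r(S)\ge\lceil\dot r(S)\rceil$.

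For strictness, we adapt the example of Pessoa et al. (2018). Let $s=2$, $C=6$, $\kappa=1$ and $b_1=b_2=2$, so that $\gamma_1=\gamma_2=4$. Let $S$ contain one customer of $V_1$ and seven of $V_2$, all with nominal demand $1$. Then $\tilde r(S)=\lceil(2+9)/6\rceil=2$ and $\dot r(S)\le 8/4=2$, whereas $\hat r(S)=1+\lceil(2+5)/6\rceil=3$. ∎
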